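# THE CENTRAL LIMIT PROBLEM FOR TWO-SAMPLE RANK STATISTICS WITH SMOOTH MONOTONE SCORES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Two-sample linear rank statistics are studied when both sample sizes tend to infinity at unrelated rates and the two continuous distributions change arbitrarily with them. No lower bound is placed on the variance. The scores are increasing and satisfy a smoothness condition and a growth condition. The statistic is shown to be asymptotically normal if and only if the range of the scores over the zone where the samples overlap is negligible, in probability, compared with the estimated standard deviation. Lindeberg's condition is shown to be necessary and sufficient for normality with centering and scaling of Chernoff-Savage type. Under a stronger growth condition, the nondegenerate limit laws are exactly the nondegenerate infinitely divisible laws and affine images of Mann-Whitney counts of two Poisson processes. All the conditions hold for the scores of any log-concave distribution, and hence for the Wilcoxon, normal scores and Savage statistics.

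**1. Introduction.** Consider independent random samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from continuous distribution functions (df) $F$ and $G$. Put $N=m+n$ and $H=(mF+nG)/N$. Given scores $a_1<\dots<a_N$, let $T$ be the sum of the scores attached to the ranks of the $X$'s. If $c_i=a_{i+1}-a_i$, and $R_i$ counts the $X$'s among the $i$ smallest observations, then
$$T=ma_N-\sum_{i=1}^{N-1}c_iR_i. \tag{1.1}$$
This is the form of the statistic used by Pyke and Shorack (1968).

Limits are taken along a sequence of such problems, whose index is suppressed. The scores and $m,n,F,G$ may all depend on the index. The only requirement on the last four is that $m\wedge n\to\infty$. The conditions on the scores involve a fixed constant $M$.

ASSUMPTION A. $|\log c_{i+1}-\log c_i|\le M/\min(i,N-1-i)$ for $1\le i\le N-2$.

ASSUMPTION B($\gamma$). $c_i\le M(j/i)^\gamma c_j$ and $c_{N-i}\le M(j/i)^\gamma c_{N-j}$ for $1\le i\le j\le N/2$.

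Assumption A is a discrete form of the condition $\sup t(1-t)|J''(t)|/J'(t)<\infty$ used for quantile functions by Csörgő and Révész (1978). Assumption B($\gamma$) with $\gamma<3/2$ is a scale-free form of the growth condition on $J'$ in Chernoff and Savage (1958). The scores of a log-concave distribution satisfy A and B(1); see Proposition 6.1.

Chernoff and Savage approximated $T$, for scores $a_i\approx J(i/N)$, by a sum of independent random variables. Their theorem, and its extensions by Govindarajulu, LeCam and Raghavachari (1967) and Pyke and Shorack (1968), keep $m/N$ away from 0 and 1. They bound the error by $o_p(N^{1/2})$, and so require a variance of order $N$. Hájek (1968) needs only $\operatorname{Var}T\to\infty$ when $J''$ is bounded, but again needs a variance of order $N$ for unbounded $J$. See also Dupač and Hájek (1969), Hoeffding (1973) and van Zwet (1982). These are sufficient conditions.

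Necessary and sufficient conditions are known when $F=G$ (Hájek (1960), (1961)), for $L$-statistics (Mason and Shorack (1992)), and for $L^1$-convergence of the P-P process at a fixed distribution (Beare and Kaji (2026)). We know of no such conditions for $T$ under arbitrary alternatives and sample sizes. The object of this paper is to give them, and to find what replaces the normal law when they fail. Our scores are more restricted than those of Hájek or of Pyke and Shorack. An example in Section 6 shows that some smoothness is indispensable.

A *curve* is a pair $\Gamma=(f,g)$ of nondecreasing functions on $[0,N]$, with $f(s)+g(s)=s$, which runs from $(0,0)$ to $(m,n)$. The df's determine the curve
$$f(s)=mFH^{-1}(s/N),\qquad g(s)=nGH^{-1}(s/N).$$
The map $x\mapsto NH(x)$ preserves the ranks a.s., so we shall assume that $F=f/m$ and $G=g/n$. Every curve arises in this way. The data determine the *rank curve* $\hat\Gamma$, for which $\hat f(i)=R_i$ and $\hat f$ is linear between integers. Apart from scaling and interpolation, $\hat f-f$ is the two-sample empirical process of Pyke and Shorack.

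Write
$$s^*=s\wedge(N-s),\qquad f^*=f\wedge(m-f),\qquad g^*=g\wedge(n-g),$$
so that $f^*+g^*\le s^*$. Let $\alpha=mF_m-f$ and $\beta=nG_n-g$, where $F_m,G_n$ are the empirical df's. Let $w$ be the continuous function with $w(i)=c_i$ which is linear between integers and constant on $[0,1]$ and $[N-1,N]$. With $a(\cdot)$ the linear interpolation of the scores, set
$$\mu=\int a(\lceil f\rceil+g)\,df,\qquad L=\int w\,(\beta\,df-\alpha\,dg),\qquad \sigma^2=\operatorname{Var}L. \tag{1.2}$$
These are finite-sample versions of the centering constant, linear term and variance of Chernoff and Savage. For Wilcoxon scores $\mu=ET$. Integration by parts gives
$$L=\sum_i u(X_i)+\sum_j v(Y_j),\qquad du=w\,dg,\quad dv=-w\,df,\quad Eu(X_1)=Ev(Y_1)=0. \tag{1.3}$$

For $\epsilon\ge0$ the *overlap* at level $\epsilon$ is the open, possibly empty, interval $I(\epsilon)=\{f^*>\epsilon,\ g^*>\epsilon\}$. Define
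$$\rho(\epsilon)=\int_{I(\epsilon)}w\,ds,\qquad L(\epsilon)=\int_{I(\epsilon)}w\,(\beta\,df-\alpha\,dg),\qquad\sigma^2(\epsilon)=\operatorname{Var}L(\epsilon). \tag{1.4}$$
Thus $\rho(\epsilon)$ measures the range of the scores over the overlap. We have $\sigma(0)=\sigma$, and we write $\rho=\rho(0)$. The summands in (1.3) are a.s. bounded by $\rho$.

A circumflex indicates that a quantity is computed for the curve $\hat\Gamma$. In particular $\hat\rho$ and $\hat\sigma$ are functions of the ranks. For Wilcoxon scores, $\hat\rho$ is the number of observations having members of the other sample on both sides, and $\hat\sigma^2$ is the usual variance estimate based on placements.

Section 2 contains estimates for a single curve. In Section 3 an identity for $T-\mu$ is used to prove that $E|T-\mu-L|\le C\rho$ under Assumption A. Section 4 shows, under A and B($\gamma$) with $\gamma<3/2$, that $T$ is asymptotically normal exactly when $\hat\rho/\hat\sigma\to_p0$, and gives the Lindeberg-Feller theorem. Section 5 determines all limit laws under A and B(1). Applications are given in Section 6.

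**2. Estimates for a curve.** Assumption A is in force from now on. The letter $C$ denotes positive constants depending only on $M$ and $\gamma$, and $x\asymp y$ means $C^{-1}y\le x\le Cy$. We use two symmetries. One interchanges the samples. The other reverses the line and replaces $a_i$ by $-a_{N+1-i}$. Each preserves the assumptions and changes $T$ into a constant minus $T$.

LEMMA 2.1. (a) *We have $|w'(s)|\le Cw(s)/(1+s^*)$ a.e., and $w(t)\asymp w(s)$ when $|t-s|\le(1+s^*)/2$.*

(b) *There is a $q=q(M)$ such that, for all $s$ and $t$,*
$$|w(t)-w(s)|\le Cw(s)(1+s^*)^{-1/2}\bigl[1+|t-s|(1+s^*)^{-1/2}\bigr]^q .$$

(c) *If $I$ is an interval of length $|I|\ge\frac12$, then $\sup_Iw\le C\int_Iw$. Under* B(1), *$\sup_Iw=o(\int_Iw)$ as $|I|\to\infty$.*

(d) *Under* B($\gamma$) *with $\gamma>1$, if $h\ge1$ and $s+4h\le N$, then*
$$\int_s^{s+h}w\le C\Bigl(1+\frac h{1+s}\Bigr)^{\gamma-1}\int_{s+h}^{s+2h}w .$$

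PROOF. (a) The first statement is immediate from Assumption A, and the second follows by integration.

(b) For $|t-s|\le(1+s^*)/2$ use (a). Otherwise put $z=|t-s|(1+s^*)^{-1/2}$. Then $|t-s|\le2z^2$ and $1\le2z(1+s^*)^{-1/2}$. Integrating (a) gives $w(t)\le w(s)(1+|t-s|)^C$, and the bound follows.

(c) The first statement follows from (a). For the second, let $s\in I$ and $\ell=|I|$. If $s^*\ge\ell^{1/2}$, then $w\asymp w(s)$ on a subinterval of length $\ell^{1/2}/2$. Otherwise suppose by symmetry that $s<\ell^{1/2}$. Then $I$ contains $(\ell^{1/2},\ell/2)$, on which $w(t)\ge C^{-1}w(s)/(1+t)$. In both cases $\int_Iw\ge C^{-1}w(s)\log\ell$ for large $\ell$.

(d) If $h\le1+s$, then $w\asymp w(s)$ on $[s,s+2h]$ by (a). If $h>1+s$, then $s+h\le N/2$, so $w(t)\le C[h/(1+t)]^\gamma w(s+h)$ on $[s,s+h]$. Integrate this, and note that $w\asymp w(s+h)$ on $[s+h,s+2h]$. □

Write sd for standard deviation. For $s\le t$ we have $E\alpha(s)\alpha(t)=f(s)[1-f(t)/m]\ge0$. Hence the variance of $\int_Bw\alpha\,dg$ is increasing and superadditive as a function of the set $B$. Since $E\alpha^2\le f^*$, Minkowski's inequality gives
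$$\operatorname{sd}\int_Bw\alpha\,dg\le\int_Bw\sqrt{f^*}\,dg. \tag{2.1}$$
Moreover,
$$E\alpha(r)\alpha(r')\ge f^*(s)/4\quad\text{for }r,r'\in[s,t],\quad\text{if }f(t)-f(s)\le f^*(s)/2. \tag{2.2}$$
The corresponding statements hold for $\beta$, which is independent of $\alpha$.

LEMMA 2.2. *Let $K\ge1$. The following hold, as do their symmetric versions.*

(a) $\int_{I(1)\cap\{f^*>K\}}w\,dg\le C\sigma(1)K^{-1/2}$. *Consequently* $\rho(K)\le C\sigma(1)K^{-1/2}$.

(b) $\int_{I(K)}w^2(g^*df+f^*dg)\le C\sigma^2/K$.

(c) *If $n\ge4K$, $f^*(s)\ge4K$ and $0\le\delta<g^*(s)\le K$, then*
$$w(s)\sqrt{f^*(s)}\le C\bigl[\sigma/K+\rho(\delta)K^{-1/2}\bigr].$$

PROOF. (a) Split the set at a median of $F$. On each part the covariance function of $\alpha$ is at least $K/2$.

(b) Starting from its left endpoint, cover $I(K)$ by consecutive intervals $[s,t]$. Choose $t$ as the first point at which $f(t)-f(s)=f^*(s)/2$ or $g(t)-g(s)=g^*(s)/2$. Then $K/2\le t-s\le s^*/2$. On $[s,t]$ the functions $w,f^*,g^*$ are comparable with their values at $s$, so the interval contributes at most $Cw^2f^*g^*$, evaluated at $s$, to the integral. By (2.2), the variance of $\int_s^tw(\beta\,df-\alpha\,dg)$ is at least
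$$C^{-1}w^2\bigl\{g^*[f(t)-f(s)]^2+f^*[g(t)-g(s)]^2\bigr\}\ge C^{-1}Kw^2f^*g^* .$$
These variances sum to at most $\sigma^2$.

(c) By symmetry let $g(s)=g^*(s)$, and consider $[s,s+f^*(s)/2]$, on which $w\asymp w(s)$. If $g$ increases by at least $K$ on this interval, then (2.2) gives $\sigma^2\ge C^{-1}K^2w(s)^2f^*(s)$. If not, the interval lies in $I(\delta)$, and $\rho(\delta)\ge C^{-1}w(s)f^*(s)$. □

The errors in Section 3 will be bounded by
$$D=\int_{I(0)}\frac{w\,(\sqrt{g^*}\,df+\sqrt{f^*}\,dg)}{\sqrt{1+s^*}},\qquad V=V_1+V_2=\int_{I(0)}w^2f^*dg+\int_{I(0)}w^2g^*df .$$
Clearly $D\le\rho$. Let $e_K$ be the supremum of $w(1+f^*+g^*)^{1/2}$ over $I(0)\setminus I(K)$.

LEMMA 2.3. (a) *For $K\ge1$ and $\delta>0$ there is a constant $C'=C'(K,\delta,M)$ such that, for every curve with $m\wedge n\ge C'$ and $|I(0)|\ge1$,*
$$\sqrt V+\operatorname{sd}(L-L(K))\le C'\rho+\delta\sigma .$$

(b) *If* B(1) *holds, $m\wedge n\to\infty$ and $|I(0)|\to\infty$, then $e_1+D+\sqrt V=o(\rho+\sigma)$.*

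PROOF. Let $\bar w=\sup_{I(0)}w$ and $K\le k\le(m\wedge n)/4$. Apply Lemma 2.2(c), with $k$ in place of $K$, at those points where $f^*\vee g^*\ge4k$. This gives
$$e_K\le C(\sigma/k+\rho k^{-1/2}+k^{1/2}\bar w).$$
Now split each integral with respect to $df$ over $I(K)$, $\{g^*\le K\}$ and $\{f^*\le K\}$. The last set has $df$-measure $2K$. Treat the integrals with respect to $dg$ symmetrically. Lemma 2.2 and (2.1) yield
$$V\le C(\sigma^2/K+K\bar w\rho+Ke_K^2),\qquad \operatorname{sd}(L-L(K))\le C(K^{1/2}\rho+Ke_K).$$
Separating also the points with $s^*\le k$, we obtain
$$D\le C\bigl[\sigma K^{-1/2}+\rho(K/k)^{1/2}+k\bar w\bigr].$$
By Lemma 2.1(c), $\bar w\le C\rho$ in case (a) and $\bar w=o(\rho)$ in case (b). In the bounds for $V$ and $D$ take $K$ large and then $k$ large. In the other two bounds take $k$ large. □

We next describe a truncation. Let $0<\epsilon\le1$. The *tails* of the first sample are the sets $\{f\le\epsilon\}$ and $\{f\ge m-\epsilon\}$, and those of the second are defined likewise. An observation lying in a tail of its own sample is an *outlier*. The expected number of outliers is $4\epsilon$.

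Suppose that $I(\epsilon)=(s_0,s_1)$ has length at least 1. Then $f(s_0)\wedge g(s_0)=\epsilon$; say $g(s_0)=\epsilon$. Define a curve $\Gamma^\epsilon$ which agrees with $\Gamma$ on $[s_0,s_1]$, as follows. On $[0,s_0-\epsilon]$ only $f^\epsilon$ increases, and on $[s_0-\epsilon,s_0]$ only $g^\epsilon$ increases. The interval $[s_1,N]$ is treated symmetrically. Thus $I^\epsilon(0)=(s_0-\epsilon,s_1+\epsilon)$.

To obtain samples from $\Gamma^\epsilon$, keep the observations in $I(\epsilon)$, and redraw each other observation from its new law conditioned on the same side of $I(\epsilon)$. A superscript $\epsilon$ refers to this curve and these samples. Put
$$\tau(\epsilon)=\rho(\epsilon)+\sigma(1).$$

LEMMA 2.4. (a) *We have $L^\epsilon(1)=L(1)$ and $\rho^\epsilon\le C\rho(\epsilon)$. If there is no outlier, the two rank curves coincide.*

(b) *$P[\hat\sigma(K)>\hat\sigma^\epsilon]\le2/K$ for $K\ge1$.*

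(c) *As $m\wedge n\to\infty$, $\sigma^\epsilon+\sqrt{V^\epsilon}=O(\tau(\epsilon))$. If $\rho(\epsilon)=o(\sigma(1))$, then $\operatorname{sd}(L^\epsilon-L(1))+\sqrt{V^\epsilon}=o(\sigma(1))$.*

PROOF. Part (a) follows from the construction and Lemma 2.1(a).

The rank curves always agree along the steps made by observations in $I(\epsilon)$. With probability at least $1-2/K$, at most $K$ of the $Y$'s lie in $[0,s_0]$ and the corresponding event occurs at the other end. Then $\hat I(K)$ lies in the common part, which proves (b).

For (c), apply Lemma 2.3(a) to $\Gamma^\epsilon$ with $K=1$, and use $\sigma^\epsilon\le\sigma(1)+\operatorname{sd}(L^\epsilon-L(1))$. □

**3. The basic identity and inequality.** For a function $W$ on $[0,m]\times[0,n]$, let
$$\Theta(\Gamma)=\int_0^N\int_0^{g(s)}W(f(s),y)\,dy\,df(s)$$
be the weighted area under $\Gamma$. If
$$W(x,y)=c_{k+l-1}\quad\text{on }(k-1,k]\times(l-1,l], \tag{3.1}$$
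then $T=a_1+\dots+a_m+\Theta(\hat\Gamma)$ and $\mu=a_1+\dots+a_m+\Theta(\Gamma)$.

For $0\le\theta\le1$ put $f_\theta=f+\theta\alpha$ and $g_\theta=g+\theta\beta$. These functions are nondecreasing and a.s. have no common jump. Let $W_\theta(s)$ be the average of $W$ over the segment joining $(f_\theta,g_\theta)(s-)$ to $(f_\theta,g_\theta)(s)$. Where there is no jump, this is the value of $W$ at that point.

LEMMA 3.1. *If $W$ is continuously differentiable, then a.s.*
$$\Theta(\hat\Gamma)-\Theta(\Gamma)-L=\tfrac12\int w\,(\beta\,d\alpha-\alpha\,d\beta)+\int_0^1\!\!\int(W_\theta-w)(\beta\,df_\theta-\alpha\,dg_\theta)\,d\theta . \tag{3.2}$$

PROOF. At each observation insert a unit parameter interval, during which $s$ is constant and the relevant count increases linearly. All functions then become Lipschitz, and $(f_\theta,g_\theta)$ traces $\Gamma$ for $\theta=0$ and $\hat\Gamma$ for $\theta=1$. Let $\Psi(x,y)=\int_0^yW(x,y')\,dy'$. Since $\alpha$ vanishes at both ends, integration by parts gives
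$$\frac d{d\theta}\int\Psi(f_\theta,g_\theta)\,df_\theta=\int(\Psi_x\alpha+W\beta)\,df_\theta+\int\Psi\,d\alpha=\int W\,(\beta\,df_\theta-\alpha\,dg_\theta).$$
On an interval inserted at an $X$, both $\beta$ and $g_\theta$ are constant, and symmetrically at a $Y$. In the original parameter the last integral is therefore $\int W_\theta(\beta\,df_\theta-\alpha\,dg_\theta)$. Write $W_\theta=w+(W_\theta-w)$ and integrate over $\theta$. □

THEOREM 3.1. *Under Assumption* A, *for all $m,n$ and all continuous $F,G$,*
$$E|T-\mu-L|\le C\min(\rho,\ D+\sqrt V).$$

PROOF. Mollify (3.1) so that $W(x,y)$ is an average of values $w(t)$ with $|t-x-y|\le2$. By dominated convergence it is enough to bound the right side of (3.2) for such $W$.

Put $\zeta=1+(|\alpha|+|\beta|)(1+s^*)^{-1/2}$. By Lemma 2.1(b),
$$|W_\theta(s)-w(s)|\le Cw(s)(1+s^*)^{-1/2}\zeta(s)^q. \tag{3.3}$$
The centered binomial variables $\alpha(s)$ and $\beta(s)$ have variances at most $s^*$. Hence each moment of $\zeta(s)$ is bounded by a constant depending only on its order. This remains true given the values of any three observations, since these alter $|\alpha|+|\beta|$ by at most 3.

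Now $df_\theta=(1-\theta)\,df+\theta m\,dF_m$, and conditioning on an $X$ does not affect $\beta$. The Cauchy-Schwarz inequality gives
$$E\int|W_\theta-w|\,|\beta|\,df_\theta\le C\int w(1+s^*)^{-1/2}\sqrt{g^*}\,df .$$
Together with the symmetric estimate, this bounds the expected absolute value of the last term of (3.2) by $CD$.

For the first term, note that
$$\int w\beta\,d\alpha+\int w\alpha\,d\beta=-\int\alpha\beta w'\,ds .$$
The right side has expected absolute value at most $CD$, by Lemma 2.1(a) and $ds=df+dg$. Conditioning on one sample gives $E(\int w\alpha\,d\beta)^2\le V_1$ and $E(\int w\beta\,d\alpha)^2\le V_2$. We may eliminate either integral, and so
$$E|T-\mu-L|\le C\bigl(D+\sqrt{V_1\wedge V_2}\bigr).$$

It remains to show that $V_1\wedge V_2\le C\rho^2$. We may suppose that $I(0)$ is not empty. At its left endpoint $f$ or $g$ vanishes; say $g$ does. For $s\in I(0)$ the interval $(s-g^*(s)/2,s)$ then lies in $I(0)$, so $w(s)g^*(s)\le C\rho$. Therefore $V_2\le C\rho\int_{I(0)}w\,df\le C\rho^2$. □

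LEMMA 3.2. *We have $E\hat\rho\le C\rho$ and $E(\hat\sigma-\sigma)^2\le C(\rho^2+V)$.*

PROOF. For an observation at $s$ with rank $r$, put $\hat w(s)=\int_{r-1}^rw$. The bound (3.3) holds with $\hat w$ in place of $W_\theta$. The statistic $\hat\rho$ is the sum of $\hat w$ over the observations which have members of the other sample on both sides. These lie a.s. in $I(0)$, so $E\hat\rho\le C\rho$.

Write $\sigma^2=\sigma_X^2+\sigma_Y^2$ according to the two sums in (1.3), and let $x_0$ be a median of $F$. Then $\hat\sigma_X$ is the Euclidean norm of the vector with coordinates $\int_{x_0}^{X_i}\hat w\,n\,dG_n$, after their average has been subtracted. Let $\tilde\sigma_X$ be the same function of the vector $(u(X_i))$. We have
$$(\hat\sigma_X-\tilde\sigma_X)^2\le2\sum_i\Bigl(\int_{x_0}^{X_i}w\,d\beta\Bigr)^2+2\sum_i\Bigl(\int_{x_0}^{X_i}(\hat w-w)\,n\,dG_n\Bigr)^2 .$$
The set of $x$ for which $s$ lies between $x_0$ and $x$ has $df$-measure $f^*(s)$. Hence the first sum has mean at most $V_1$. Expand each square in the second sum, and condition on the two or three observations involved in a term. By (3.3) and Minkowski's inequality, its mean is at most
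$$CV_1+C\int\Bigl(\int_{x_0}^xw(1+s^*)^{-1/2}dg\Bigr)^2df(x)\le C(V_1+D^2).$$

Finally, $S=\sum u(X_i)^2$ has mean $\sigma_X^2$ and variance at most $\rho^2\sigma_X^2$, so $E(\sqrt S-\sigma_X)^2\le\rho^2$. Also $E(\sqrt S-\tilde\sigma_X)^2\le m^{-1}E[\sum u(X_i)]^2\le\rho^2$. The second sample is treated in the same way. □

**4. Convergence to the normal law.**

DEFINITION 4.1. A sequence of problems is *long* if $|I(\epsilon)|\to\infty$ for some $\epsilon>0$. It is *short* if $|I(\epsilon)|$ is bounded for every $\epsilon>0$.

A sequence which is not short has a long subsequence. We deal with short sequences first.

Let $\{\xi_k\}$ and $\{\eta_l\}$ be independent Poisson processes of unit rate on $(0,\infty)$. For a nonincreasing function $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(\infty)=0$, define the *Poisson Mann-Whitney count*
$$Z_\varphi=\#\{(k,l):\eta_l<\varphi(\xi_k)\}.$$
It is finite a.s., and $P[Z_\varphi=0]>0$. It is degenerate only when $\varphi=0$.

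LEMMA 4.1. *A short sequence has a subsequence along which, possibly after interchanging the samples, $\sigma(1)=O(\rho(1))$ and*
$$(T-a_1-\dots-a_m)/c_m\to_LZ_\varphi$$
*for some $\varphi$. Along it, the probability that all $X$'s precede all $Y$'s tends to $P[Z_\varphi=0]$.*

PROOF. We may suppose that medians $x_0,y_0$ of $F,G$ satisfy $x_0\le y_0$. Write $\{f^*>\epsilon\}=(x^-,x^+)$ and $\{g^*>\epsilon\}=(y^-,y^+)$. If $y^-\le x^-$, then $I(\epsilon)\supset(x^-,x_0)$. If $y^+\le x^+$, then $I(\epsilon)\supset(y_0,y^+)$. Both are eventually impossible, since these intervals have length at least $(m\wedge n)/2-\epsilon$. So eventually $I(\epsilon)=\{g>\epsilon,\ m-f>\epsilon\}$. On this set $g$ and $m-f$ are at most $\epsilon+|I(\epsilon)|$, which is bounded by some $B_\epsilon$. Now (2.1) gives $\sigma(1)=O(\rho(1))$.

For $0<x<m$ let $\varphi_N(x)$ be the value of $g$ at the first point where $m-f=x$. If $x>\epsilon$ and $\varphi_N(x)>\epsilon$, then both are at most $B_\epsilon$. By Helly's theorem a subsequence of $\varphi_N$ converges, at continuity points, to a function $\varphi$ of the required kind.

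The variables $m-f(X_i)$ and $g(Y_j)$ are uniform on $(0,m)$ and $(0,n)$, and their point processes converge to $\{\xi_k\}$ and $\{\eta_l\}$. Almost surely $Y_j<X_i$ if and only if $g(Y_j)<\varphi_N(m-f(X_i))$. Except with probability $2\epsilon$, all pairs satisfying this inequality lie in $[0,B_\epsilon]^2$. The limiting pairs a.s. avoid the completed graph of $\varphi$. Hence the number $U$ of pairs with $Y_j<X_i$ converges in law to $Z_\varphi$.

By (3.1), $T-a_1-\dots-a_m$ is a sum of $U$ terms $c_i$ with $|i-m|\le U$. Assumption A gives $c_i/c_m\to1$ for bounded $|i-m|$. □

For long sequences we bound the tails of $T$ from below by planting outliers. To *plant* an observation in a tail of its sample is to replace it by an independent draw from its law conditioned on that tail.

LEMMA 4.2. *Let $P^*$ be the law of the data after $r\le(m\wedge n)/2$ specified observations have been planted in specified tails. If the event $\mathcal E$ depends only on the two unordered samples, then*
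$$P(\mathcal E)\ge(\epsilon/2r)^r\,[P^*(\mathcal E)-4\epsilon].$$

PROOF. Suppose that $r_1$ of the planted observations are $X$'s and $r_2$ are $Y$'s. There are at least $(m/2)^{r_1}(n/2)^{r_2}r^{-r}$ ways to assign indices to the four tails in the prescribed numbers. For each assignment, consider the event that these observations lie in their assigned tails, that there is no other outlier, and that $\mathcal E$ occurs. These events are disjoint. Each has probability at least $(\epsilon/m)^{r_1}(\epsilon/n)^{r_2}[P^*(\mathcal E)-4\epsilon]$. □

LEMMA 4.3. *Assume* B($\gamma$) *with $\gamma>1$. Let $0<\epsilon\le1/16$ and $|I(\epsilon)|\to\infty$. For each fixed integer $j\ge1$ and any constants $d$, eventually*
$$P\bigl[|T-d|\ge C^{-1}j^{2-\gamma}\rho(\epsilon)\bigr]\ge\tfrac18(\epsilon/4j)^{2j}, \tag{4.1}$$
$$P\bigl[\hat\rho\ge C^{-1}\rho(\epsilon)\bigr]\ge\tfrac12(\epsilon/8)^4. \tag{4.2}$$

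PROOF. Let $I(\epsilon)=(s_0,s_1)$ have length $\ell$, and let $i_k$ be the number of observations in $[0,s_k]$. Then $i_k$ has mean $s_k$ and variance at most $s_k^*$, while $i_1-i_0$ has mean $\ell$ and variance at most $\ell$. We claim that eventually, with probability at least $3/4$,
$$\int_{i_0+j}^{i_1-j}w\ge C^{-1}j^{1-\gamma}\rho(\epsilon). \tag{4.3}$$

Suppose first that $\ell\le s_0^*/2$, so that $\rho(\epsilon)\asymp\ell w(s_0)$. With probability tending to 1 we have $|i_0-s_0|\le s_0^*/8$ and $i_1-i_0\ge\ell/2+2j$. Then (4.3) follows from Lemma 2.1(a).

If instead $\ell>s_0^*/2$, then $s_1^*<3\ell$, and $h_k=j+4\sqrt{s_k^*}=o(\ell)$. By Chebyshev's inequality, the range of integration in (4.3) contains $[s_0+h_0,s_1-h_1]$ with probability at least $7/8$. By Lemma 2.1(d) and its mirror image, each omitted end of $I(\epsilon)$ carries at most $Cj^{\gamma-1}$ times the integral of $w$ over this interval. The claim follows.

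Now modify $X_1,\dots,X_j,Y_1,\dots,Y_j$ in two ways, keeping the other observations fixed. First plant these $X$'s in their lower tail and these $Y$'s in their upper tail, and call the resulting statistic $T_0$. Then do the opposite, and call the result $T_1$. The lower tails lie in $[0,s_0]$ and the upper tails in $[s_1,N]$. In passing from the first arrangement to the second no $R_i$ increases, and $R_i$ decreases by exactly $j$ for $i_0+j\le i\le i_1-j$. By (1.1) and (4.3),
$$T_1-T_0\ge C^{-1}j^{2-\gamma}\rho(\epsilon)$$
with probability at least $3/4$. So one of $|T_0-d|$ and $|T_1-d|$ is at least half this amount with probability at least $3/8$. Lemma 4.2 with $r=2j$ gives (4.1).

For (4.2), plant one observation in each of the four tails. The overlap of the new rank curve contains $(i_0+2,i_1-2)$. Use (4.3) with $j=2$ and Lemma 4.2 with $r=4$. □

We shall use an elementary remark about random variables $S$ and constants $b>0$. Suppose that for every small $\epsilon>0$ there are constants $d_\epsilon$ such that
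$$\limsup P[|S-d_\epsilon|>\delta b]\le4\epsilon\quad\text{for all }\delta>0. \tag{4.4}$$
Then $d_\epsilon-\operatorname{med}S=o(b)$ for small $\epsilon$, and so $(S-\operatorname{med}S)/b\to_p0$.

THEOREM 4.1. *Assume* A *and* B($\gamma$) *for some $\gamma<3/2$, and let $m\wedge n\to\infty$. The following are equivalent.*

(i) *There are constants $d$ and $b>0$ such that $(T-d)/b\to_LN(0,1)$.*

(ii) *Eventually $\sigma(1)>0$, and $\rho(\epsilon)/\sigma(1)\to0$ for every $\epsilon>0$.*

(iii) *$P[\hat\rho<\delta\hat\sigma]\to1$ for every $\delta>0$.*

*When they hold, $(T-\operatorname{med}T)/\sigma(1)\to_LN(0,1)$ and $\hat\sigma/\sigma(1)\to_p1$. Assumption* A *alone suffices for* (ii) *to imply all the other statements.*

PROOF. We may take $\gamma>1$. None of the three conditions can hold along a short sequence. Indeed, along the subsequence of Lemma 4.1 we have $\sigma(1)=O(\rho(1))$, and with probability bounded away from zero $T$ takes one fixed value and $\hat\sigma=0$. By the subsequence principle we may therefore assume that the sequence is long. Let $\epsilon\le1/16$ be any positive number for which $|I(\epsilon)|\to\infty$.

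*Suppose that* (ii) *holds.* The variable $L(1)$ is a sum of independent centered terms bounded by $\rho(1)=o(\sigma(1))$. Hence $L(1)/\sigma(1)\to_LN(0,1)$. Theorem 3.1 and Lemma 2.4 give $T^\epsilon-\mu^\epsilon-L(1)=o_p(\sigma(1))$. Thus
$$\limsup P\bigl[|T-L(1)-\mu^\epsilon|>\delta\sigma(1)\bigr]\le4\epsilon\quad\text{for all }\delta>0. \tag{4.5}$$
By the remark (4.4), $T$ is asymptotically normal with scale $\sigma(1)$, and it may then be centered at its median.

Lemmas 3.2 and 2.4 give $\hat\rho^\epsilon=o_p(\sigma(1))$ and $\hat\sigma^\epsilon/\sigma(1)\to_p1$. The two rank curves differ with probability at most $4\epsilon$, and $\epsilon$ is arbitrarily small. So the same relations hold for $\hat\rho$ and $\hat\sigma$. This proves (iii).

*Suppose that* (i) *holds.* If $\rho(\epsilon)\ge\delta b$ along a subsequence, then (4.1) implies
$$2\exp(-C^{-1}\delta^2j^{4-2\gamma})\ge\tfrac18(\epsilon/4j)^{2j}$$
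for every $j$. This is false for large $j$, because $4-2\gamma>1$. Hence $\rho(\epsilon)=o(b)$.

By Theorem 3.1 and Lemma 2.4, $E|T^\epsilon-\mu^\epsilon|=O(\tau(\epsilon))$. If $\sigma(1)=o(b)$ along a subsequence, then $T$ would lie in an interval of length $o(b)$ with probability at least $3/4-o(1)$. This contradicts (i). So $b=O(\sigma(1))$, and (ii) follows because $\rho(\cdot)$ is nonincreasing.

*Suppose that* (iii) *holds.* If $\hat\sigma>0$ then $|\hat I(0)|\ge1$, and Lemma 2.3(a) applied to $\hat\Gamma$ gives
$$\hat\sigma\le\hat\sigma(K)+C'\hat\rho+\hat\sigma/2 .$$
Hence $P[\hat\sigma\le4\hat\sigma(K)]\to1$ for every $K$. By Lemma 2.4(b), $P[\hat\sigma\le4\hat\sigma^\epsilon]\to1$. Lemmas 3.2 and 2.4 show that $\hat\sigma^\epsilon=O_p(\tau(\epsilon))$. Thus $\hat\rho=o_p(\tau(\epsilon))$, and (4.2) forces $\rho(\epsilon)=o(\tau(\epsilon))$. This gives (ii). □

Condition (ii) is modelled on the quantile form of the normal convergence criterion for sums, due to Csörgő, Haeusler and Mason (1988). Condition (iii) has the form of Noether's condition, with the range of the scores taken only over the observed overlap. We do not know whether the bound $\gamma<3/2$ is needed for (i) to imply (ii).

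THEOREM 4.2. *Under the assumptions of Theorem 4.1, and with $\sigma>0$, we have $(T-\mu)/\sigma\to_LN(0,1)$ if and only if*
$$\int_{|u|>\delta\sigma}u^2\,df+\int_{|v|>\delta\sigma}v^2\,dg=o(\sigma^2)\quad\text{for every }\delta>0. \tag{4.6}$$
*In that case also $(T-\mu)/\hat\sigma\to_LN(0,1)$.*

PROOF. Suppose that $(T-\mu)/\sigma\to_LN(0,1)$. By Theorem 4.1 and convergence of types, (ii) holds and $\sigma(1)/\sigma\to1$. By superadditivity, $\operatorname{Var}(L-L(1))\le\sigma^2-\sigma^2(1)=o(\sigma^2)$. The summands of $L(1)$ are uniformly $o(\sigma)$, so (4.6) follows.

Conversely assume (4.6). Then
$$\Lambda^2=\int_{f^*\le1}u^2\,df+\int_{g^*\le1}v^2\,dg=o(\sigma^2).$$
Let $0<\delta\le1$. By monotonicity $|u|\le\Lambda\delta^{-1/2}$ where $f^*\ge\delta$, and $|v|\le\Lambda\delta^{-1/2}$ where $g^*\ge\delta$. Therefore
$$\rho(\delta)\le4\Lambda\delta^{-1/2}. \tag{4.7}$$

We show that $\operatorname{sd}(L-L(1))=o(\sigma)$. By symmetry it suffices to treat the integrals of $w\alpha\,dg$. If $x_1=\max\{s:f(s)\le1\}$, the integral over $\{f\le1\}$ has variance at most $\int_0^{x_1}[u-u(x_1)]^2df\le4\Lambda^2$. The set $\{f\ge m-1\}$ is similar.

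There remain the points $s$ with $f^*(s)>1$ and $0<g^*(s)\le1$. Put $\delta=g^*(s)/2$ and fix $K\ge1$. If $f^*(s)\ge4K$, Lemma 2.2(c) applies. Otherwise use $w(s)\le C\rho(\delta)$, which holds because $I(\delta)$ contains an interval of length $\frac12$ with endpoint $s$. In either case (4.7) gives
$$w(s)\sqrt{f^*(s)}\le C\bigl[\sigma/K+K^{1/2}\Lambda\,g^*(s)^{-1/2}\bigr].$$
By (2.1), these points contribute at most $C(\sigma/K+K^{1/2}\Lambda)$ to the standard deviation. Since $K$ is arbitrary, the assertion follows. Thus $\sigma(1)/\sigma\to1$, and (4.7) gives (ii).

We may again suppose that the sequence is long. In view of (4.5), it remains to prove that $\mu-\mu^\epsilon=o(\sigma)$. In the notation preceding Lemma 2.4, the weighted area between $\Gamma$ and $\Gamma^\epsilon$ over $[0,s_0]$ is at most
$$C\int_0^{s_0}wg\,df=C\int_0^{s_0}[v-v(s_0)]\,dg\le C\Lambda .$$
The other end is symmetric. The statement about $\hat\sigma$ follows from Theorem 4.1. □

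REMARK. Resampling each sample with replacement gives the same law for the rank curve as sampling from $\hat\Gamma$, and $\hat\mu=T$. Apply Theorem 3.1 to $\hat\Gamma$. Under the conditions of Theorem 4.1 it shows that the bootstrap law, centered at $T$ and divided by $\hat\sigma$, tends in probability to $N(0,1)$ whenever $T$ is asymptotically normal.

**5. Convergence to other laws.** Let $x_0,y_0$ be medians of $F,G$, and define
$$u^\circ(x)=\int_{x_0}^xw\,1_{\{g^*>1\}}\,dg,\qquad v^\circ(y)=-\int_{y_0}^yw\,1_{\{f^*>1\}}\,df,$$
$$L^\circ=\sum_iu^\circ(X_i)+\sum_jv^\circ(Y_j).$$

THEOREM 5.1. *Assume* A *and* B(1), *let $m\wedge n\to\infty$, and let the sequence be long. Suppose that $(T-d)/b$ or $(L^\circ-d)/b$ is tight for some constants $d$ and $b>0$. Then there are constants $d'$ such that*
$$(T-L^\circ-d')/b\to_p0,$$
*and the summands of $L^\circ/b$ are uniformly asymptotically negligible.*

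PROOF. Take $\epsilon\le1/16$ with $|I(\epsilon)|\to\infty$. When there is no outlier, $\alpha$ is nonrandom on $\{f^*\le\epsilon\}$ and $\beta$ is nonrandom on $\{g^*\le\epsilon\}$. On this event $L^\circ$ differs by a constant from
$$S=\int_{I(\epsilon)}w\,\bigl(\beta1_{\{f^*>1\}}\,df-\alpha1_{\{g^*>1\}}\,dg\bigr).$$
The difference $L^\epsilon-S$ consists of the integral of $w\beta\,df$ over $\{f^*\le1\}$ and that of $-w\alpha\,dg$ over $\{g^*\le1\}$, both formed for $\Gamma^\epsilon$. By (2.1) its standard deviation is at most $4e_1^\epsilon$. Theorem 3.1 and Lemmas 2.3(b) and 2.4 now give $T^\epsilon-\mu^\epsilon-S=o_p(\tau(\epsilon))$. Hence there are constants $d_\epsilon$ with
$$\limsup P\bigl[|T-L^\circ-d_\epsilon|>\delta\tau(\epsilon)\bigr]\le4\epsilon\quad\text{for all }\delta>0. \tag{5.1}$$
By (4.4), the first assertion will follow if $\tau(\epsilon)=O(b)$ for every such $\epsilon$.

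If $(T-d)/b$ is tight, then $\rho(\epsilon)=O(b)$ by (4.1) with $j=1$. If $(L^\circ-d)/b$ is tight, use the two plantings in the proof of Lemma 4.3, with $j=1$. The resulting values of $L^\circ$ differ by at least $\rho(\epsilon)-4\sup_{I(\epsilon)}w$, which eventually exceeds $\rho(\epsilon)/2$ by Lemma 2.1(c). Lemma 4.2 again gives $\rho(\epsilon)=O(b)$.

Suppose now that $\sigma(1)/b\to\infty$ along a subsequence. Then condition (ii) of Theorem 4.1 holds along it, so $T$ is asymptotically normal with scale $\sigma(1)$. By (5.1) so is $L^\circ$. This contradicts tightness, and hence $\tau(\epsilon)=O(b)$.

Finally, by Lemma 2.2(a), $|u^\circ(X_1)|\le C\sigma(1)K^{-1/2}$ except with probability $2K/m$. Since $K$ is arbitrary, $u^\circ(X_1)/b\to_p0$. The same holds for $v^\circ(Y_1)/b$. □

Thus for long sequences, convergence of $T$ to any prescribed law is decided by the classical criteria for sums of independent variables (Gnedenko and Kolmogorov (1954), Chapter 4), applied to $u^\circ$ and $v^\circ$.

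THEOREM 5.2. (a) *Assume* A *and* B(1), *and let $m\wedge n\to\infty$. Every nondegenerate limit law of $(T-d)/b$ is infinitely divisible or is the law of an affine function of some $Z_\varphi$.*

(b) *Let scores satisfying* A *be given for every $N$. Then each such law is a limit law of $(T-d)/b$ for suitable $m,n,F,G,d,b$ with $m\wedge n\to\infty$.*

PROOF. (a) If there is a long subsequence, use Theorem 5.1 and Khinchin's theorem that limits of sums of uniformly negligible independent variables are infinitely divisible. Otherwise apply Lemma 4.1. If $\varphi=0$, then $T$ equals a constant with probability tending to 1, which is excluded. So $Z_\varphi$ is nondegenerate, and convergence of types completes the proof.

(b) To obtain $Z_\varphi$, take $m=n$. Choose the curve for which $\varphi_N$ equals $\varphi\wedge(n/2)$ a.e. on $(0,n/2)$ and vanishes on $(n/2,n)$. This sequence is short, and the proof of Lemma 4.1 gives the limit $Z_\varphi$. Interchanging the samples gives $-Z_\varphi$.

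For an infinitely divisible law, consider
$$A_N(t)=\frac{a(Nt)-a(N/2)}{Nw(N/2)},\qquad \tfrac14\le t\le\tfrac34 .$$
The slopes of these functions lie between $C^{-1}$ and $C$. Along a subsequence they converge uniformly to a strictly increasing continuous function $A$ with $A(\frac12)=0$.

By truncating and smoothing convolution roots, choose for each $m$ bounded independent variables $\zeta_{m1},\dots,\zeta_{mm}$, with a common continuous df, whose sum converges in law to the given law. Let $G$ be uniform on $(0,1)$, and let $X_i=A^{-1}(\kappa_m\zeta_{mi})$, with $\kappa_m>0$ so small that $\frac13\le X_i\le\frac23$. For fixed $m$, the rank of $X_i$ divided by $N$ tends to $X_i$ as $N\to\infty$. Therefore, along the subsequence,
$$\frac{T-m\,a(N/2)}{\kappa_mNw(N/2)}\to_p\sum_i\zeta_{mi}.$$
Now let $N$ grow sufficiently fast with $m$. □

The second family is not contained in the first. For $\varphi=1_{(0,1]}$, $Z_\varphi$ is the product of two independent Poisson variables with mean 1. Put $p_k=P[Z_\varphi=k]$. If its law were infinitely divisible it would be compound Poisson, and so $(k+1)p_{k+1}\ge p_kp_1/p_0$. But when $k+1$ is an odd prime, $p_{k+1}=2e^{-2}/(k+1)!$ and $p_k\ge e^{-2}/[2\,(k/2)!]$. These are incompatible for large $k$.

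**6. Particular scores and alternatives.**

PROPOSITION 6.1. *Let $J$ be the quantile function of a log-concave density, and let $U_{i:N}$ denote uniform order statistics. Both $a_i=EJ(U_{i:N})$ and $a_i=J(i/(N+1))$ satisfy* A *and* B(1) *with $M=1$.*

PROOF. The function $1/J'$ is positive and concave, since its derivative is the logarithmic derivative of the density evaluated at $J$. So $tJ'(t)$ is nondecreasing and $(1-t)J'(t)$ is nonincreasing. It suffices to deduce that
$$\frac i{i+1}\le\frac{c_{i+1}}{c_i}\le\frac{N-i}{N-i-1}.$$
For the first scores $c_i=\binom Ni\int_0^1t^i(1-t)^{N-i}J'(t)\,dt$. Hence
$$ic_i=E[U_{i:N}J'(U_{i:N})],\qquad(N-i)c_i=E[(1-U_{i+1:N})J'(U_{i+1:N})],$$
and these are monotone in $i$ in the required directions. For the second scores, compare $J'(t+1/(N+1))$ with $J'(t)$ for $i\le(N+1)t\le i+1$, and integrate. □

The next two results are stated on the original scale of the observations. Let $\Phi$ be the standard normal df and $\bar\Phi=1-\Phi$. The first shows that normality can fail at a fixed smooth alternative when the samples are unbalanced.

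COROLLARY 6.1. *Let $a_i=\Phi^{-1}(i/(N+1))$, let $F$ be standard Cauchy, and let $G=\Phi$. If $m\to\infty$ and $m/n\to0$, then $T$ is asymptotically normal if and only if $\log n=o(m^2)$.*

PROOF. Put $t=[2\log(N/m)]^{1/2}$; the condition says that $t=o(m)$. With $h=\Phi'\circ\Phi^{-1}$ we have $w(s)\asymp1/[Nh(s/N)]\le C/s^*$ for $s^*\ge1$. On $I(1)$, therefore,
$$w\,dg\asymp\Phi'(x)\,dx/h(H(x))\le C\,dx .$$
On its part where $|x|\le t/2$ we have $w\,dg\asymp dx$, because there $m/N\le\bar\Phi(|x|)$. Eventually $I(1)$ contains $\{|x|\le(t/2)\wedge(m/4)\}$ and is contained in $\{|x|<m\}$.

If $t=o(m)$, then $\sigma^2(1)\ge C^{-1}mE(X_1^2\wedge t^2)\ge C^{-1}mt$. Also $\rho^2\le C\log N=C(t^2/2+\log m)=o(mt)$. So condition (ii) of Theorem 4.1 holds.

In all cases the first sample contributes at most $CmE(X_1^2\wedge m^2)\le Cm^2$ to $\sigma^2(1)$. By (2.1), the second contributes at most $C[\int(f^*)^{-1/2}df]^2\le Cm$. Since $\rho(1)\ge C^{-1}(t\wedge m)$, condition (ii) fails unless $t=o(m)$. □

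The second result concerns equal samples and a large shift. The transition resembles the one found for sums of random exponentials by Ben Arous, Bogachev and Molchanov (2005).

COROLLARY 6.2. *Assume* A *and* B(1). *Let $m=n$, $F=\Phi$ and $G=\Phi(\cdot-\Delta)$, where $\Delta/(2\log n)^{1/2}\to\kappa\in(1,2)$. If $\kappa\le3/2$, then $T$ is asymptotically normal. If $\kappa>3/2$, then $T$, suitably normalized, converges to a stable law of index $1/(\kappa-1)$ with no negative jumps.*

PROOF. On each $I(\epsilon)$ both $x$ and $\Delta-x$ tend uniformly to infinity. So there $s=n+o(n)$ and $w/c_n\to1$ uniformly.

Regard $g=n\bar\Phi(\Delta-x)$ as a function $\psi$ of $\xi=n\bar\Phi(x)$. Then $\psi(1)\to\infty$, so the sequence is long. With $r=\Phi'/\bar\Phi$,
$$-\,d\log\psi/d\log\xi=r(\Delta-x)/r(x).$$
This ratio increases with $\xi$, and tends to $\kappa-1$ uniformly on compact subsets of $(0,\infty)$. Hence $\psi(\xi)/\psi(1)\to\xi^{1-\kappa}$, and $\psi(\xi)/\psi(1)\le\xi^{1-\kappa+o(1)}$ uniformly for $\xi\ge1$.

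Put $b=c_n\psi(1)$. The variable $\xi=n\bar\Phi(X_1)$ is uniform on $(0,n)$, and
$$u^\circ(X_1)=(1+o(1))\,c_n[\psi(\xi)-1]^+$$
uniformly on $\{\xi>\epsilon\}$. The symmetric statement holds for $v^\circ(Y_1)$. Also $\rho(\epsilon)=O(b)$.

Before centering, the summands of $L(1)$ from the first sample are $u^\circ(X_i)$ truncated at the value for $\xi=1$. They have median 0, so their variance is at least half their second moment. Thus
$$\liminf\sigma^2(1)/b^2\ge\tfrac12\int_1^\infty\xi^{2-2\kappa}\,d\xi .$$
This is infinite when $\kappa\le3/2$, and Theorem 4.1 applies.

When $\kappa>3/2$, the same estimates give
$$nP[u^\circ(X_1)>yb]\to y^{-1/(\kappa-1)}\quad(y>0),$$
$$\lim_{\delta\to0}\limsup\ nb^{-2}E\bigl[u^\circ(X_1)^2;\ u^\circ(X_1)\le\delta b\bigr]=0,$$
and likewise for $v^\circ$. Both functions are nonnegative. These are the classical conditions for $L^\circ/b$, suitably centered, to have the stated limit. Apply Theorem 5.1. □

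REMARK. Assumption A cannot be omitted from Theorem 4.1 or Theorem 5.2(a). Take $c_i=1$ for $i\le N/2$ and $c_i=2$ otherwise, so that B(1) holds. Let $G=\frac12$ on the support of $F$, and let $m=o(n^{1/2})$. The $X$'s then occupy the ranks $S+1,\dots,S+m$, where $S$ is binomial $(n,\frac12)$. Here $\rho\le2m$ and $\sigma(1)\asymp mn^{1/2}$, so condition (ii) holds. Yet $T$ has the limit law of $Z+Z^+$, with $Z$ standard normal. This law is continuous, is not normal, and has tails too light for a non-normal infinitely divisible law.

## REFERENCES

[1] BEARE, B. K. and KAJI, T. (2026). Convergence in distribution of the P-P process in $L^1[0,1]$. arXiv:2601.18390.

[2] BEN AROUS, G., BOGACHEV, L. V. and MOLCHANOV, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132** 579–612.

[3] CHERNOFF, H. and SAVAGE, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

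[4] CSÖRGŐ, M. and RÉVÉSZ, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

[5] CSÖRGŐ, S., HAEUSLER, E. and MASON, D. M. (1988). A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. *Adv. in Appl. Math.* **9** 259–333.

[6] DUPAČ, V. and HÁJEK, J. (1969). Asymptotic normality of simple linear rank statistics under alternatives II. *Ann. Math. Statist.* **40** 1992–2017.

[7] GNEDENKO, B. V. and KOLMOGOROV, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, Cambridge, Mass.

[8] GOVINDARAJULU, Z., LECAM, L. and RAGHAVACHARI, M. (1967). Generalizations of theorems of Chernoff and Savage on the asymptotic normality of test statistics. *Proc. Fifth Berkeley Symp. Math. Statist. Prob.* **1** 609–638.

[9] HÁJEK, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5** 361–374.

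[10] HÁJEK, J. (1961). Some extensions of the Wald-Wolfowitz-Noether theorem. *Ann. Math. Statist.* **32** 506–523.

[11] HÁJEK, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39** 325–346.

[12] HOEFFDING, W. (1973). On the centering of a simple linear rank statistic. *Ann. Statist.* **1** 54–66.

[13] MASON, D. M. and SHORACK, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of $L$-statistics. *Ann. Probab.* **20** 1779–1804.

[14] PYKE, R. and SHORACK, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff-Savage theorems. *Ann. Math. Statist.* **39** 755–771.

[15] VAN ZWET, W. R. (1982). Ranks and order statistics. Report SW 88/82, Mathematisch Centrum, Amsterdam.
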